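\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ext}{ext}

\title[Continuous couplings under convex constraints]{Uniform approximation of continuous couplings under convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a product of compact connected spaces, continuous couplings with values in a convex set can follow all small perturbations of their marginals in the uniform norm if and only if the set is locally a simple polyhedron. We use this to characterize the marginals which admit a continuous coupling under a capacity constraint.
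\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ and infinite compact metric spaces $X_1,\dots,X_N$, each carrying a Borel probability measure $\mu_j$ of full support. On their product $X$ we use the measure $\mu=\mu_1\otimes\dots\otimes\mu_N$ and the sum of the distances. For an integrable $P\colon X\to\R^m$, the marginal $\pi_jP$ is the function of $x_j$ obtained by integrating out the other variables, and $\pi P=(\pi_1P,\dots,\pi_NP)$. The symbol $\norm{\cdot}$ denotes the uniform norm, maximized over $j$ in the case of $N$-tuples.

We consider the pointwise constraint $P(x)\in h(x)K$. Here $h\in C(X)$ is strictly positive, and $K\subset\R^m$ is a closed convex set which has non-empty interior and contains no line. (Lines in $K$ would only add unconstrained coordinates.) With $h_j=\pi_jh$ and $H=\int h\,d\mu$, the sets of \emph{couplings} and of \emph{admissible marginals} are
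\begin{align*}
\cC&=\Big\{P\in C(X;\R^m): P/h\in K,\ \ \frac1H\int P\,d\mu\in\inte K\Big\},\\
\cM&=\Big\{\rho\in\prod_jC(X_j;\R^m):\rho_j/h_j\in K,\\
&\hspace{9em}\frac1H\int\rho_1\,d\mu_1=\dots=\frac1H\int\rho_N\,d\mu_N\in\inte K\Big\}.
\end{align*}
By convexity $\pi$ maps $\cC$ into $\cM$. The condition on the integral of $P$ only excludes the case in which all the values of $P/h$ lie in one proper face of $K$.

The choice $K=[0,\infty)$ gives the non-negative couplings of positive mass, and $K=[0,1]$ gives the transport plans with capacity $h$ studied by Korman and McCann \cite{KM}. The simplex $\{u\ge0,\ u_1+\dots+u_m\le1\}$ describes $m$ commodities which share one capacity, while the cone of positive semidefinite matrices gives matrix-valued plans. In each case one can ask whether every $\rho\in\cM$ close to $\pi P$ has a coupling close to $P$. For which $K$ is this true?

Bindini and Rajala \cite{BR} proved that it is true for $K=[0,\infty)$. Related results are available for the weak topology \cite{Be}, for Kantorovich distances \cite{BP}, and in $L^2$ and Sobolev settings \cite{BDP}. In all of them the only pointwise constraint on the coupling is its sign. To our knowledge the question has not been considered for any other $K$, including $K=[0,1]$.

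The new difficulty is that admissible marginals need not have any coupling. Thus nothing replaces the product coupling, by which the leftover mass is redistributed in \cite{BR}. For $N=2$ and $K=[0,1]$, the existence of a measurable coupling is governed by the inequalities of Lorentz \cite{Lo} and Kellerer \cite{Ke}. When $K$ is a triangle, the analogous problem on finite spaces (with $h\ge0$) already encodes every rational polytope \cite{DO}. A positive answer means in particular that none of these hidden conditions is violated near the marginals of a continuous coupling.

Let us call $K$ \emph{simple} if every $u\in K$ has a neighbourhood in which $K$ coincides with
\begin{equation}\label{eq:simple}
\{w\in\R^m: a_s\cdot(w-u)\ge0\text{ for }s=1,\dots,k\}
\end{equation}
for some linearly independent vectors $a_1,\dots,a_k$, $k\ge0$. The bounded simple sets are the simple polytopes, that is, those in which every vertex belongs to exactly $m$ facets. We write $\ext K$ for the set of extreme points of $K$.

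\begin{thm}\label{thm:main}
Suppose that $X_1,\dots,X_N$ are connected. The following are equivalent.
\begin{enumerate}[\upshape(i)]
\item $K$ is simple.
\item For every $P\in\cC$ and $\eps>0$ there is $\sigma>0$ such that every $\rho\in\cM$ with $\norm{\rho-\pi P}<\sigma$ equals $\pi P'$ for some $P'\in\cC$ with $\norm{P'-P}<\eps$.
\end{enumerate}
If $\ext K$ is locally path-connected, they are also equivalent to:
\begin{enumerate}[\upshape(i)]
\setcounter{enumi}{2}
\item Statement \textup{(ii)} holds with $\pi(\cC)$ in place of $\cM$.
\end{enumerate}
\end{thm}

The hypothesis on $\ext K$ holds for all cones, and for all semialgebraic $K$, since $\ext K$ is then semialgebraic (see \cite{BCR}). So the approximation is possible for intervals, polygons, simplices and cubes, with any number of marginals. It is impossible for the disc, for the octahedron and for positive semidefinite matrices of order at least two, even if the new marginals are known to have a continuous coupling.

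Theorem~\ref{thm:main} leads to an existence criterion. Let $\cF$ be the set of those $\rho\in\cM$ which are, almost everywhere, the marginals of a measurable function $P$ with $P/h\in K$.

\begin{thm}\label{thm:existence}
Suppose that $X_1,\dots,X_N$ are connected and that $K$ is a simple polytope. Then $\pi(\cC)$ is the interior of $\cF$ relative to $\cM$.
\end{thm}

Section~\ref{sec:main} contains the proof of Theorem~\ref{thm:main}, with an estimate for $\norm{P'-P}$. In Section~\ref{sec:existence} we prove Theorem~\ref{thm:existence} and deduce an explicit continuous version of the Lorentz--Kellerer theorem (Corollary~\ref{cor:kellerer}). Section~\ref{sec:remarks} complements Theorem~\ref{thm:main} as follows.
\begin{enumerate}[A.]
\item If some $X_j$ is disconnected, then each of (ii) and (iii) holds exactly when $K$ is a translate of a simplicial cone.
\item Neither the continuity of $P$ nor the strict positivity of $h$ can be dropped.
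\item For Lipschitz data on $[0,1]^N$ the error is $O(\sigma^{1/N})$, and this exponent is optimal.
\end{enumerate}
We do not characterize (iii) on connected spaces when $\ext K$ fails to be locally path-connected.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

To prove (i)$\Rightarrow$(ii) we solve one scalar problem for each facet of $K$, and then glue the solutions without changing the marginals. For a non-negative $S\in C(X)$ and $\sigma>0$, put
\[
\eta_S(\sigma)=\max_j\,\max_{x\in X}\frac{\sigma S(x)}{\max(\sigma,\pi_jS(x_j))}.
\]
Since the measures have full support, $\pi_jS(x_j)>0$ whenever $S(x)>0$. Hence on the compact set $\{S\ge\eps\}$ all the marginals are bounded below by some $\tau>0$, and $\eta_S(\sigma)\le\max(\eps,\sigma\norm S/\tau)$. This shows that
\begin{equation}\label{eq:eta}
\lim_{\sigma\to0}\eta_S(\sigma)=0.
\end{equation}

The first lemma is the theorem of \cite{BR} in the form that we need. The proof follows their idea of removing some mass and adding back a product.

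\begin{lemma}\label{lem:scalar}
Let $S\in C(X)$ be non-negative, with $M=\int S\,d\mu>0$, and let $0<\sigma\le M/2$. Let $r_j\in C(X_j)$ be non-negative functions with equal integrals and $\norm{r_j-\pi_jS}\le\sigma$. Then there is a non-negative $Q\in C(X)$ with $\pi_jQ=r_j$ for all $j$ and
\[
\norm{Q-S}\le\big(2+3(6\norm S/M)^{N-1}\big)\,\eta_S(\sigma).
\]
\end{lemma}

\begin{proof}
Write $\eta=\eta_S(\sigma)$. There is a point $x$ with $S(x)\ge\pi_1S(x_1)\ge M$, so $\sigma\le\eta\le\norm S$. Let $t=\eta/\norm S$ and
\[
S_0(x)=S(x)\min_j\Big(1-\frac{\sigma}{\max(\sigma,\pi_jS(x_j))}\Big).
\]
Then $S_0\ge0$, $0\le S-S_0\le\eta$ and $\pi_jS_0\le(\pi_jS-\sigma)_+\le r_j$. The functions
\[
e_j=r_j-(1-t)\pi_jS_0=(r_j-\pi_jS)+\pi_j(S-S_0)+t\pi_jS_0
\]
therefore satisfy $tr_j\le e_j\le3\eta$. They have a common integral $e\ge tM/2$. The function $Q=(1-t)S_0+e^{1-N}e_1\otimes\dots\otimes e_N$ is non-negative and has marginals $r_j$. Finally $\norm{Q-S}\le2\eta+3\eta(3\eta/e)^{N-1}$, where $3\eta/e\le6\norm S/M$.
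\end{proof}

The gluing rests on the next lemma, which is where connectedness enters. It is a continuous analogue of writing a table with zero margins as a combination of adjacent $2\times2$ moves (cf.\ \cite{DES}). We obtain it from Hoeffding's decomposition \cite{Ho} and the familiar splitting of a function of mean zero into local pieces of mean zero.

\begin{lemma}\label{lem:local}
Suppose that the $X_j$ are connected, and let $\delta>0$. There are finitely many sets $U_\alpha\subset X$ of diameter at most $\delta$, and bounded linear operators $T_\alpha$ on $C(X)$, such that for every $D\in C(X)$:
\begin{itemize}
\item $T_\alpha D$ vanishes outside $U_\alpha$, and $\pi(T_\alpha D)=0$;
\item if $\pi D=0$, then $D=\sum_\alpha T_\alpha D$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$, and take a finite continuous partition of unity $(\chi_p)$ on $X_j$ such that the sets $U^j_p=\{\chi_p>0\}$ are non-empty and have diameter at most $\delta/N$. The weight $w_{pq}=\int\chi_p\chi_q\,d\mu_j$ is positive exactly when $U^j_p$ meets $U^j_q$. As $X_j$ is connected, these weights define a connected graph, whose Laplacian is therefore invertible on vectors of sum zero. For $f\in C(X_j)$ write $E^jf=\int f\,d\mu_j$, and let $z$ be the unique vector of sum zero with
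\[
\sum_qw_{pq}(z_p-z_q)=\int\chi_p\,(f-E^jf)\,d\mu_j\qquad\text{for all }p.
\]
Define
\[
L^j_pf=\chi_p\Big(f-E^jf-\sum_q\chi_q(z_p-z_q)\Big),\qquad E^j_pf=\chi_pE^jf.
\]
Both functions vanish outside $U^j_p$. By the choice of $z$, and the antisymmetry of $\chi_p\chi_q(z_p-z_q)$ in $p$ and $q$,
\[
E^jL^j_p=0,\qquad\sum_pL^j_p=1-E^j,\qquad\sum_pE^j_p=E^j.
\]
Each of these operators is a multiplication by a continuous function plus an integral operator with continuous kernel. So it acts boundedly on $C(X)$ through the variable $x_j$, and operators acting through different variables commute.

For $\alpha=(p_1,\dots,p_N)$ let $U_\alpha=\prod_jU^j_{p_j}$ and
\[
T_\alpha=\sum_{\substack{J\subset\{1,\dots,N\}\\|J|\ge2}}\ \prod_{j\in J}L^j_{p_j}\prod_{j\notin J}E^j_{p_j}.
\]
Every term of $T_\alpha D$ vanishes outside $U_\alpha$. It also has zero integral in each of at least two variables, so all its marginals are zero. Moreover
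\[
\sum_\alpha T_\alpha=\sum_{|J|\ge2}\ \prod_{j\in J}(1-E^j)\prod_{j\notin J}E^j.
\]
The same sum taken over all $J$ is the identity. Each term with $|J|\le1$ contains a factor $\prod_{j\ne k}E^j=\pi_k$, and hence annihilates $D$ if $\pi D=0$.
\end{proof}

We use the standard facts on convex sets from \cite{Ro}. A facet of $K$ is a face of dimension $m-1$, and an edge is a face of dimension one. To the facet with index $i$ we attach the affine function $\ell_i(u)=a_i\cdot u+b_i$, with $|a_i|=1$, which vanishes on it and is non-negative on $K$.

\begin{remark}\label{rem:facets}
Suppose that $K$ is given by \eqref{eq:simple} in an open ball around $u$. A facet which meets the ball does so in an $(m-1)$-dimensional convex subset of $\partial K$. Hence the facets which meet the ball are exactly the $k$ facets determined by \eqref{eq:simple}, and they all contain $u$. If $K$ is simple and $K_0\subset K$ is compact, it follows that the set $I$ of facets meeting $K_0$ is finite, and that:
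\begin{enumerate}[(a)]
\item for $u\in K_0$, the vectors $a_i$ with $\ell_i(u)=0$ are linearly independent;
\item there is $\gamma>0$ such that every $w$ with $\operatorname{dist}(w,K_0)\le\gamma$ and $\ell_i(w)\ge0$ for all $i\in I$ belongs to $K$.
\end{enumerate}
\end{remark}

In view of \eqref{eq:eta}, the following statement contains (i)$\Rightarrow$(ii).

\begin{thm}\label{thm:quant}
Suppose that the $X_j$ are connected and $K$ is simple. Given $P\in\cC$, let $I$ be the set of facets which meet the range of $P/h$, and let $S_i=a_i\cdot P+b_ih$. There are $\kappa,C>0$ such that, if $0<\sigma\le\kappa$, $\rho\in\cM$ and $\norm{\rho-\pi P}\le\sigma$, then some $P'\in\cC$ satisfies $\pi P'=\rho$ and
\begin{equation}\label{eq:estimate}
\norm{P'-P}\le C\Big(\sigma+\sum_{i\in I}\eta_{S_i}(\sigma)\Big).
\end{equation}
\end{thm}

\begin{proof}
The function $S_i=h\,\ell_i(P/h)$ is non-negative, and its integral is positive because $H^{-1}\int P\,d\mu\in\inte K$. For fixed $i$, the functions $a_i\cdot\rho_j+b_ih_j$ are non-negative, have equal integrals, and are within $\sigma$ of $\pi_jS_i$. If $\kappa$ is small, Lemma~\ref{lem:scalar} provides $Q_i\ge0$ with these marginals and $\norm{Q_i-S_i}\le C\eta_{S_i}(\sigma)$.

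Next we match the marginals while ignoring the constraint, by setting
\[
R(x)=P(x)+\sum_j(\rho_j-\pi_jP)(x_j)-(N-1)\int(\rho_1-\pi_1P)\,d\mu_1.
\]
We have $\pi R=\rho$ and $\norm{R-P}\le2N\sigma$. The discrepancies $D_i=Q_i-a_i\cdot R-b_ih$ then satisfy
\[
\pi D_i=0,\qquad\norm{D_i}\le C\eta_{S_i}(\sigma)+2N\sigma.
\]

There is $\beta>0$ such that, for every $x\in X$, the vectors $a_i$ with $i\in I$ and $S_i(x)\le2\beta$ are linearly independent. Indeed, if $(a_i)_{i\in J}$ is a dependent subfamily, then $\max_{i\in J}S_i$ has a positive minimum on $X$ by Remark~\ref{rem:facets}(a). Apply Lemma~\ref{lem:local} with $\delta$ so small that each $S_i$ oscillates by at most $\beta$ on each $U_\alpha$, and let
\[
I_\alpha=\{i\in I: S_i\le\beta\text{ at some point of }U_\alpha\}.
\]
The family $(a_i)_{i\in I_\alpha}$ is linearly independent. So there are vectors $v_{\alpha i}$ such that, for $i,k\in I_\alpha$, the product $a_k\cdot v_{\alpha i}$ is $1$ if $k=i$ and $0$ otherwise. None of $\beta$, $T_\alpha$, $v_{\alpha i}$ depends on $\rho$. Define
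\[
P'=R+\sum_\alpha\sum_{i\in I_\alpha}(T_\alpha D_i)\,v_{\alpha i}.
\]
This function is continuous, has marginals $\rho$, and satisfies \eqref{eq:estimate}. By \eqref{eq:eta} we can decrease $\kappa$ so that $\norm{P'-P}\le\min(\beta,\gamma\min h)$.

By Remark~\ref{rem:facets}(b), it remains to check that $a_k\cdot P'(x)+b_kh(x)\ge0$ for $k\in I$ and $x\in X$. If $S_k(x)>\beta$, this follows from $\norm{P'-P}\le\beta$. If $S_k(x)\le\beta$, then $k\in I_\alpha$ for every $\alpha$ with $x\in U_\alpha$, and the other $\alpha$ contribute nothing at $x$. Therefore
\[
a_k\cdot P'(x)+b_kh(x)=a_k\cdot R(x)+b_kh(x)+\sum_\alpha T_\alpha D_k(x)=Q_k(x)\ge0.\qedhere
\]
\end{proof}

We turn to the converse implications. For $u\in K$, let $F(u)$ be the smallest face of $K$ containing $u$, and let
\[
V(u)=\{v\in\R^m: u\pm tv\in K\text{ for some }t>0\}
\]
be the linear space parallel to it. A probability measure on $K$ with barycentre $u$ is supported in $F(u)$. For $P\in\cC$ and $x\in X$ this gives
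\begin{equation}\label{eq:face}
\pi_jP(x_j)=h_j(x_j)\,u\quad\Longrightarrow\quad P(x)/h(x)\in F(u)\subset u+V(u).
\end{equation}
The next three lemmas do not use connectedness.

\begin{lemma}\label{lem:obstruction}
Suppose that there is $\theta\in C(X_1;K)$ whose range lies in no proper face of $K$, and such that the spaces $V(\theta(x_1))$, $x_1\in X_1$, do not span $\R^m$. Then \textup{(iii)} fails.
\end{lemma}

\begin{proof}
Let $P(x)=h(x)\theta(x_1)$. The point $H^{-1}\int P\,d\mu$ is the barycentre of a measure with support $\theta(X_1)$, so it lies in no proper face. Thus $P\in\cC$. Fix a unit vector $a$ orthogonal to all the $V(\theta(x_1))$, and a closed ball of radius $2c>0$ contained in $K$.

Let $\delta>0$. An infinite metric space contains infinitely many disjoint non-empty open sets, so there are non-empty open sets $U_1\subset X_1$ and $U_2\subset X_2$ of measure less than $\delta$. After shrinking $U_1$ and possibly changing the sign of $a$, we find $w$ in the fixed ball with $a\cdot(w-\theta)\ge c$ on $U_1$. Take continuous $\phi_j\colon X_j\to[0,1]$ vanishing outside $U_j$, with $\int\phi_1\,d\mu_1\ge\mu_1(U_1)/2$ and $\phi_2(y)=1$ for some $y$. Put
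\[
\widetilde P(x)=P(x)+h(x)\phi_1(x_1)\phi_2(x_2)\big(w-\theta(x_1)\big).
\]
Then $\widetilde P/h\in K$ and $\norm{\pi\widetilde P-\pi P}=O(\delta)$. In particular $\widetilde P\in\cC$ for small $\delta$.

Now let $P'\in\cC$ have the same marginals as $\widetilde P$. By \eqref{eq:face}, $a\cdot(P'-P)(x)=0$ whenever $x_1\notin U_1$. Hence
\[
\mu_1(U_1)\norm{P'-P}\ge a\cdot\pi_2(P'-P)(y)=a\cdot\pi_2(\widetilde P-P)(y)\ge\tfrac c2\,\mu_1(U_1)\min h.
\]
So $\norm{P'-P}\ge\frac c2\min h$, however small $\delta$ is.
\end{proof}

Recall that a cone in $\R^m$ is simplicial if it is generated by a basis.

\begin{lemma}\label{lem:cone}
Suppose that \textup{(iii)} holds and that $K$ coincides near a point $v$ with $v+\Gamma$, where $\Gamma$ is a closed convex cone containing no line. Then $\Gamma$ is simplicial.
\end{lemma}

\begin{proof}
The extreme rays of $\Gamma$ generate it, so they span $\R^m$. If $\Gamma$ is not simplicial, there are non-zero vectors $e_0,\dots,e_m$ which lie on distinct extreme rays and span $\R^m$. We take them so short that the segments $[v,v+e_i]$ lie in an open set where $K$ and $v+\Gamma$ coincide. They satisfy a non-trivial relation
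\[
\sum_{i\in A}t_ie_i=\sum_{i\in B}t_ie_i,\qquad A\cap B=\emptyset,\quad t_i>0.
\]
Since $\Gamma$ contains no line, $A$ and $B$ are non-empty. By extremality $|B|\ge2$, so at most $m-1$ indices lie outside $B$. Choose non-zero $\phi_i\in C(X_1;[0,1])$, $i\notin B$, with disjoint supports and a common zero, and let $\theta=v+\sum_{i\notin B}\phi_ie_i$.

Each $V(\theta(x_1))$ is contained in a line $\R e_i$ with $i\notin B$, so these spaces do not span $\R^m$. If $\theta(X_1)$ lay in a proper face of $K$, some non-zero linear form would be non-negative on $\Gamma$ and vanish on $e_i$ for $i\notin B$. By the relation above it would vanish on all the $e_i$, which is impossible. Lemma~\ref{lem:obstruction} now contradicts (iii).
\end{proof}

The last lemma is a standard property of extreme points.

\begin{lemma}\label{lem:cap}
Let $v\in\ext K$ and $r>0$. There is an affine function $\lambda$ with $\lambda(v)<0$ such that the cap $K'=K\cap\{\lambda\le0\}$ lies in $B(v,r)$. The cap is compact and has non-empty interior. Each of its extreme points either belongs to $\ext K$, or lies in $\{\lambda=0\}$ and on an edge of $K$ which has an endpoint in $K'$.
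\end{lemma}

\begin{proof}
We may assume that $K$ meets $\partial B(v,r)$. The convex hull of $K\cap\partial B(v,r)$ is compact and does not contain $v$. Choose $\lambda$ positive on it and negative at $v$. By convexity $\lambda>0$ on $K\setminus B(v,r)$, so $K'\subset B(v,r)$. As $K'$ coincides with $K$ near $v$, it has non-empty interior.

Let $p$ be extreme in $K'$ but not in $K$. Then $\lambda(p)=0$, and the linear part of $\lambda$ is injective on $V(p)$. So $F(p)$ is an edge on which $\lambda$ is not constant. Since $K'$ is bounded, this edge has an endpoint in $K'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have shown (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. The remaining implications follow from three steps.

\emph{Step 1: if \textup{(ii)} holds, every point of $\ext K$ is isolated in $\ext K$.}
Fix $v\in\ext K$ and $z\in\inte K$. Let $\phi(x)=\phi_1(x_1)\phi_2(x_2)$, where each $\phi_j\in C(X_j;[0,1])$ vanishes somewhere but not everywhere, and let $q=H^{-1}\int h\phi\,d\mu\in(0,1)$. For $u\in K$ put
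\[
P_u=h\Big((1-\phi)u+\phi\Big(z+\frac{1-q}{q}(v-u)\Big)\Big).
\]
The mean $H^{-1}\int P_u\,d\mu=(1-q)v+qz$ is independent of $u$, and $P_u\in\cC$ for $u$ near $v$. Thus $\rho=(\pi_1P_u,\pi_2P_v,\dots,\pi_NP_v)$ belongs to $\cM$, and it tends to $\pi P_v$ as $u\to v$. By (ii), $\rho$ has a coupling $P'$ when $u$ is close to $v$. If $u$ is extreme, then \eqref{eq:face} gives $u=P'(x)/h(x)=v$ at any point with $\phi_1(x_1)=\phi_2(x_2)=0$.

\emph{Step 2: the same is true if \textup{(iii)} holds and $\ext K$ is locally path-connected.}
Suppose that $v$ is not isolated in $\ext K$. Its path component $\Omega$ in $\ext K$ is relatively open and contains other points. Take a cap $K'$ at $v$ with $K'\cap\ext K\subset\Omega$. For $\Sigma\subset K$, let $F(\Sigma)$ be the smallest face containing $\Sigma$, and $V(\Sigma)$ the span of the spaces $V(u)$, $u\in\Sigma$. We consider images $\Sigma$ of paths in $K$ through $v$ such that
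\begin{equation}\label{eq:deficient}
\dim V(\Sigma)<\dim F(\Sigma).
\end{equation}
Any non-constant path in $\Omega$ through $v$ is an example. Choose such a $\Sigma$ with $\dim F(\Sigma)$ maximal.

If $F(\Sigma)\ne K$, then some extreme point $p$ of $K'$ lies outside $F(\Sigma)$, because $K'$ has non-empty interior. By Lemma~\ref{lem:cap} we can reach $p$ from $v$ by moving first inside $\Omega$ and then along at most one edge. Adding this path to $\Sigma$ increases $\dim V(\Sigma)$ by at most one and $\dim F(\Sigma)$ by at least one. This preserves \eqref{eq:deficient} and contradicts maximality. Hence $F(\Sigma)=K$ and $V(\Sigma)\ne\R^m$. Since $X_1$ is connected, the normalized distance from a point maps it onto $[0,1]$. So $\Sigma$ is the range of some $\theta\in C(X_1;K)$, and Lemma~\ref{lem:obstruction} contradicts (iii).

\emph{Step 3: if \textup{(iii)} holds and every point of $\ext K$ is isolated in $\ext K$, then $K$ is simple.}
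Let $v\in\ext K$, and take a cap at $v$ which contains no other extreme point of $K$. By Lemma~\ref{lem:cap} it is the convex hull of $v$ and the compact set $K\cap\{\lambda=0\}$. Thus $K$ coincides near $v$ with $v+\Gamma$, where $\Gamma$ is a closed convex cone containing no line. By Lemma~\ref{lem:cone}, $\Gamma$ is simplicial.

Now let $u\in K$ be arbitrary, and write $\Gamma(u)=\{t(w-u):t\ge0,\ w\in K\}$. The face $F(u)$ contains no line, so it contains some $v\in\ext K$. For $0<t<1$ the point $u'=v+t(u-v)$ lies, like $u$, in the relative interior of $F(u)$, and hence $\Gamma(u)=\Gamma(u')$. For small $t$, the cone $\Gamma(u')$ is defined by some of the $m$ independent inequalities which define the simplicial cone at $v$. In particular $\Gamma(u)$ is finitely generated, so $K$ coincides with $u+\Gamma(u)$ near $u$. This is \eqref{eq:simple}.
\end{proof}

\section{Proof of Theorem~\ref{thm:existence}}\label{sec:existence}

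In this section the $X_j$ are connected, $K$ is a simple polytope, and $i$ runs over all its facets. The \emph{slacks} of an $N$-tuple $\rho$ are the functions
\[
s_{ij}(\rho)=a_i\cdot\rho_j+b_ih_j.
\]
They are non-negative exactly when every $\rho_j/h_j$ takes values in $K$. We first make room for a smoothing near their zeros.

\begin{lemma}\label{lem:push}
For every $\rho\in\cM$ and $\eps>0$ there is $\tilde\rho\in\cM$ with $\norm{\tilde\rho-\rho}<\eps$ such that, for all $i$ and $j$, we have $s_{ij}(\tilde\rho)\le\frac32s_{ij}(\rho)$, and $s_{ij}(\tilde\rho)$ vanishes on a neighbourhood of $\{s_{ij}(\rho)=0\}$.
\end{lemma}

\begin{proof}
We modify each $\rho_j$ separately, keeping its integral. Fix $j$, and put $\theta=\rho_j/h_j$, $Z_i=\{\ell_i\circ\theta=0\}$ and $\av g=\int gh_j\,d\mu_j$. Let $\cB$ be the set of $g\in C(X_j;K)$ such that each $\ell_i\circ g$ vanishes on $Z_i$. Let $\cA\subset\cB$ consist of those $g$ for which each $\ell_i\circ g$ vanishes on a neighbourhood of $Z_i$. Both sets are convex. By compactness, for every $g\in\cA$ there is a constant $C_g$ with
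\begin{equation}\label{eq:domination}
\ell_i\circ g\le C_g\,\ell_i\circ\theta\qquad\text{for all }i.
\end{equation}

Let $g\in\cB$ and $\delta>0$. Every $y\in X_j$ has a neighbourhood $W_y$ on which $|g-g(y)|\le\delta$ and $\ell_i(g(y))\le(1+\delta)\,\ell_i\circ g$ for all $i$. Note that $W_y$ misses $Z_i$ if $\ell_i(g(y))>0$. Take a finite partition of unity $(\chi_p)$ with the closed support of $\chi_p$ inside some $W_{y_p}$. Then $g_\delta=\sum_p\chi_p\,g(y_p)$ satisfies
\begin{equation}\label{eq:gdelta}
g_\delta\in\cA,\qquad\norm{g_\delta-g}\le\delta,\qquad\ell_i\circ g_\delta\le(1+\delta)\,\ell_i\circ g.
\end{equation}
In particular $\av\cB$ lies in the closure of the convex set $\av\cA\subset\R^m$.

Pick $g\in\cA$ with $\av g$ in the relative interior of $\av\cA$. By \eqref{eq:domination}, $\theta+t(\theta-g)\in\cB$ for small $t>0$. It follows that $\av\theta$ also lies in the relative interior of $\av\cA$. So there is a finite subset of $\cA$, with convex hull $\cA_0$, such that $\av{\cA_0}$ is a neighbourhood of $\av\theta$ in the affine hull of $\av\cA$.

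Given $t\in(0,1)$, for all small $\delta$ we can therefore find $g'\in\cA_0$ such that $\tilde\theta=(1-t)\theta_\delta+tg'\in\cA$ satisfies $\av{\tilde\theta}=\av\theta$. The constant in \eqref{eq:domination} can be taken uniform on $\cA_0$. By \eqref{eq:gdelta}, $\tilde\rho_j=h_j\tilde\theta$ has the required properties when first $t$ and then $\delta$ are chosen small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\cO$ be the interior of $\cF$ relative to $\cM$. Theorem~\ref{thm:main} gives $\pi(\cC)\subset\cO$. For the converse we claim that
\begin{equation}\label{eq:claim}
\text{for every }\rho\in\cO\text{ there is }P\in\cC\text{ with }2\rho-\pi P\in\cO.
\end{equation}
Choose $\eps$ so small that $\cO$ contains every continuous $N$-tuple within $2\eps$ of $\rho$ which has equal integrals and non-negative slacks. Let $\tilde\rho$ be given by Lemma~\ref{lem:push}. It lies in $\cF$, so $\tilde\rho=\pi\widetilde P$ for a measurable $\widetilde P$ with $\widetilde P/h\in K$.

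On each $X_j$ take a finite partition of unity $(\chi_p)$ by non-zero functions whose supports have diameter at most $\delta$, and let
\[
G^jf=\sum_p\chi_p\,\frac{\int\chi_pf\,d\mu_j}{\int\chi_p\,d\mu_j},\qquad G=G^1\cdots G^N,\qquad P=\frac{h}{Gh}\,G\widetilde P.
\]
The operator $G$ is positive and satisfies $\pi_jG=G^j\pi_j$. Hence $P$ is continuous and $P/h\in K$. As $\delta\to0$ we have $Gh\to h$ and $G^j\tilde\rho_j\to\tilde\rho_j$ uniformly. Since $\widetilde P$ is bounded, it follows that $\pi P\to\tilde\rho$. For small $\delta$ we thus have $P\in\cC$, $\norm{\pi P-\rho}<2\eps$, and
\[
s_{ij}(\pi P)=\pi_j\Big(\frac h{Gh}\,G(a_i\cdot\widetilde P+b_ih)\Big)\le2\,G^js_{ij}(\tilde\rho).
\]
For all small $\delta$, the right-hand side vanishes on a fixed open neighbourhood of $\{s_{ij}(\rho)=0\}$. Outside this neighbourhood $s_{ij}(\rho)$ is bounded away from zero, and $s_{ij}(\pi P)\le\frac32s_{ij}(\rho)+o(1)$. So for small $\delta$ we have everywhere
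\[
s_{ij}(2\rho-\pi P)=2s_{ij}(\rho)-s_{ij}(\pi P)\ge0,
\]
which proves \eqref{eq:claim}.

We now iterate, as in the proof of Banach's open mapping theorem. Starting from $\rho^0=\rho\in\cO$, choose $P_n\in\cC$ with $\rho^n=2\rho^{n-1}-\pi P_n\in\cO$. Then $\rho=\sum_{k=1}^n2^{-k}\pi P_k+2^{-n}\rho^n$. Since $K$ is compact and convex, the series $\sum_{k\ge1}2^{-k}P_k$ converges uniformly to a coupling with marginals $\rho$.
\end{proof}

For $N=2$ and $K=[0,1]$ the criterion can be made explicit. Here $\rho\in\cM$ means that the $\rho_j$ are continuous, $0\le\rho_j\le h_j$, and $0<\int\rho_1\,d\mu_1=\int\rho_2\,d\mu_2<H$. For Borel sets $A\subset X_1$ and $B\subset X_2$ put
\[
\Delta_\rho(A,B)=\int_{A\times B^c}h\,d\mu-\int_A\rho_1\,d\mu_1+\int_B\rho_2\,d\mu_2.
\]
The classical theorem \cite{Lo,Ke,Le} (see also \cite[Section 1]{KMS}) states that $\rho\in\cF$ if and only if $\Delta_\rho(A,B)\ge0$ for all $A$ and $B$.

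\begin{corollary}\label{cor:kellerer}
Let $X_1,X_2$ be connected and $\rho\in\cM$ as above. There is a continuous $P$ with $0\le P\le h$ and $\pi P=\rho$ if and only if the following two conditions hold.
\begin{enumerate}[\upshape(a)]
\item $\Delta_\rho(A,B)>0$ whenever $0<\mu_1(A)<1$ and $0<\mu_2(B)<1$.
\item Let $(f_1,f_2)$ be either $(\rho_1,\rho_2)$ or $(h_1-\rho_1,h_2-\rho_2)$, and let $\{j,k\}=\{1,2\}$. If $f_k$ has a zero, then
\[
f_j(x_j)<\int_{\{f_k>0\}}h(x_1,x_2)\,d\mu_k(x_k)\qquad\text{for every }x_j\in X_j.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The problem has two symmetries which preserve $\Delta$. We may exchange the factors, replacing $(A,B)$ by $(B^c,A^c)$. We may also replace $P$, $\rho_j$ and $(A,B)$ by $h-P$, $h_j-\rho_j$ and $(A^c,B^c)$.

Suppose that $P$ exists. Then
\begin{equation}\label{eq:cut}
\Delta_\rho(A,B)=\int_{A\times B^c}(h-P)\,d\mu+\int_{A^c\times B}P\,d\mu.
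\end{equation}
For $A$ and $B$ as in (a), the supports of $\mu_1|_A$ and $\mu_1|_{A^c}$ are non-empty closed sets which cover $X_1$, so they share a point $x_1$. Define $x_2$ in the same way from $B$. If \eqref{eq:cut} vanished, $P(x_1,x_2)$ would equal both $h(x_1,x_2)$ and $0$. This proves (a). For (b), note that $P(x_1,\cdot)$ vanishes on $\{\rho_2=0\}$. If this proper closed subset of $X_2$ is non-empty, then by connectedness $P(x_1,\cdot)$ cannot equal $h(x_1,\cdot)$ on all of its complement. This gives one case of (b), and the others follow by symmetry.

Conversely, assume (a) and (b). We have
\begin{equation}\label{eq:trivial}
\Delta_\rho(\emptyset,B)=\int_B\rho_2\,d\mu_2,\qquad\Delta_\rho(X_1,B)=\int_{B^c}(h_2-\rho_2)\,d\mu_2.
\end{equation}
Together with the symmetric identities and (a), this shows that $\Delta_\rho\ge0$ for all pairs of sets. If $\rho$ has no continuous coupling, then Theorem~\ref{thm:existence} gives $\rho^n\to\rho$ in $\cM$ and sets with $\Delta_{\rho^n}(A_n,B_n)<0$. Along a subsequence, $1_{A_n}\to\phi$ and $1_{B_n}\to\psi$ weakly in $L^2$. The integral operator with kernel $h$ is compact, so
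\[
0\ge\lim_n\Delta_{\rho^n}(A_n,B_n)=\int_0^1\!\!\int_0^1\Delta_\rho(\{\phi>s\},\{\psi>t\})\,ds\,dt,
\]
and the integrand vanishes almost everywhere. By (a), one of $\phi$ and $\psi$ is almost everywhere constant. By symmetry we may assume that $\phi\equiv c$.

If $0<c<1$, then \eqref{eq:trivial} gives $\psi\rho_2=(1-\psi)(h_2-\rho_2)=0$ almost everywhere. The continuous function $\rho_2/h_2$ then takes only the values $0$ and $1$. It is therefore constant, which contradicts $\rho\in\cM$. By symmetry we are left with $c=0$. In this case $\psi\rho_2=0$ almost everywhere, so
\[
\mu_1(A_n)\to0,\qquad\mu_2(B_n\cap\{\rho_2>0\})\to0.
\]
If $\rho_2$ has a zero, then (b) and compactness give $\int_{B_n^c}h(x_1,\cdot)\,d\mu_2\ge\rho^n_1(x_1)$ for all $x_1$ when $n$ is large, whence $\Delta_{\rho^n}(A_n,B_n)\ge0$. If $\rho_2$ has no zero, then $\rho_2^n\ge\norm h\,\mu_1(A_n)$ for large $n$, and again
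\[
\Delta_{\rho^n}(A_n,B_n)=\int_{A_n}(h_1-\rho^n_1)\,d\mu_1+\int_{B_n}\rho^n_2\,d\mu_2-\int_{A_n\times B_n}h\,d\mu\ge0.
\]
Both cases contradict the choice of $A_n$ and $B_n$.
\end{proof}

\begin{remark}
Korman, McCann and Seis \cite{KMS} construct dual potentials for capacity constrained transport when the data are continuous and positive and some measurable coupling satisfies $P\le h/t$ with $t>1$. On connected spaces, if $0<\rho_j<h_j$, this last hypothesis is equivalent to the existence of a continuous coupling with $P\le h$. Indeed, it implies (a) by \eqref{eq:cut}, while (b) is vacuous. Conversely, if $\rho$ has a continuous coupling, then by Theorem~\ref{thm:main} so does $t\rho$ for some $t>1$.
\end{remark}

\section{Remarks on Theorem~\ref{thm:main}}\label{sec:remarks}

\subsection*{A. Connectedness is necessary}
Suppose that one factor, say $X_1$, is the disjoint union of two non-empty closed sets. We show that each of (ii) and (iii) is then equivalent to $K$ being a translate of a simplicial cone. In particular both fail for $K=[0,1]$.

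If $K$ is such a translate, the normals $a_1,\dots,a_m$ of its facets form a basis. Apply Lemma~\ref{lem:scalar} to each $S_i=a_i\cdot P+b_ih$, as in the proof of Theorem~\ref{thm:quant}, and define $P'$ by the equations $a_i\cdot P'+b_ih=Q_i$. This proves (ii), and hence (iii).

Now assume (iii), and take $v\in\ext K$ and $z\in\inte K$. Suppose that the half-line from $v$ through $z$ leaves $K$ at a point $u$. Let $\theta$ be equal to $v$ on one part of $X_1$ and to $u$ on the other. No proper face contains both $v$ and $u$, since it would contain $z$. Also $V(v)=\{0\}$ and $V(u)\ne\R^m$. By Lemma~\ref{lem:obstruction} this contradicts (iii). Thus $K$ contains all these half-lines and, being closed, is a cone with apex $v$. It is simplicial by Lemma~\ref{lem:cone}.

\subsection*{B. The continuity of $P$ and the positivity of $h$ are necessary}
Take $X=[0,1]^2$ with the Lebesgue measure, $K=[0,1]$, and $P=h\,1_{\{x_1>x_2\}}$. If $h\equiv1$, then $P$ is discontinuous but has continuous marginals. If $h=|x_1-x_2|$, then $P$ is continuous, and $h$ vanishes only on the diagonal.

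In both cases $0<\pi_1P<h_1$ on $(0,1)$, and \eqref{eq:cut} gives $\Delta_{\pi P}(A,B)=0$ for $A=B=[\frac12,1]$. Let $g\in C_c((0,1))$ satisfy $\int_0^1g=0$ and $\int_Ag>0$. For small $t>0$ the pair $\rho=(\pi_1P+tg,\pi_2P)$ satisfies $0\le\rho_j\le h_j$ and has equal integrals, but $\Delta_\rho(A,B)<0$. So there are marginals arbitrarily close to $\pi P$ which do not even have a measurable coupling.

\subsection*{C. The rate for Lipschitz data is sharp}
Let $X=[0,1]^N$ with the Lebesgue measure, let $K$ be simple, and let $P$ and $h$ be Lipschitz. Each $S=S_i$ in Theorem~\ref{thm:quant} is then $L$-Lipschitz for some $L\ge\norm S$. Hence $S(y)\ge S(x)/2$ if $|y_k-x_k|\le S(x)/(2NL)$ for all $k$. As in \cite{BR}, this yields $\pi_jS(x_j)\ge c\,S(x)^N$ with $c=c(N,L)>0$. Therefore $\eta_S(\sigma)\le(\sigma/c)^{1/N}$, and for $\rho$ close to $\pi P$ the estimate \eqref{eq:estimate} becomes
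\[
\norm{P'-P}\le C\norm{\rho-\pi P}^{1/N}.
\]
The additional constraints thus leave the exponent of \cite{BR} unchanged.

A variant of the tent examples in \cite{BR} shows that this exponent cannot be raised, even for a fixed $P$. Let $h\equiv1$, $K=[0,1]$ and
\[
P=\sum_{n\ge2}\tau_n,\qquad\tau_n(x)=\Big(2^{-n}-\max_j|x_j-3\cdot2^{-n}|\Big)_+.
\]
The coupling $P$ is Lipschitz. The marginals $\rho=\pi(P-\tau_n)$ satisfy $\norm{\rho-\pi P}\le2^{N-1}2^{-nN}$ and $\rho_1(3\cdot2^{-n})=0$. Every coupling $P'$ of $\rho$ therefore vanishes at the peak of $\tau_n$, so $\norm{P'-P}\ge2^{-n}$.

\end{document}
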